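# SHARP COMPARISON OF AGING AND EXPONENTIAL LIFETIMES IN A SURVIVOR SEARCH PROBLEM

Claude

*Autonomous unpublished manuscript*

In survivor search one allocates effort over space and time so as to find a stationary target before it dies. The distribution of its lifetime depends on its location. We compare the best attainable probability of success, $V$, with the value $V_e$ obtained when each lifetime is replaced by an exponential one with the same mean. We assume that the lifetimes have increasing failure rate, that the detection function is concave in effort, and that the available rate of effort is nonincreasing in time.

If the lifetimes at different locations differ only in scale, then $V\ge V_e$. If their shapes vary with location and the derivative of the detection function is log-convex, as it is for exponential detection, then

$$\frac{2e}{2e+1}\,V_e\le V\le e\,V_e ,$$

and multiplying the effort by $1+1/(2e)$ makes up any shortfall. These constants are best possible. For exponential detection, the worst case for given means may be sought among lifetimes that consist of a guaranteed period followed by an exponential one.

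## 1. Introduction

Suppose that a boat is overdue and that its crew may be in cold water, in warmer water, or ashore. A search planner may be able to estimate the mean survival time in each place, but will seldom know its distribution. Stone [9] characterized the plans that maximize the probability of finding such a target alive, and solved a two-cell example with exponential lifetimes. He observed that applications call for more realistic lifetimes. Since the risk of death grows with exposure, the natural candidates have increasing failure rate. We call these *aging* lifetimes, and ask in which direction, and by how much, one errs by keeping the means and using the exponential model.

When the lifetime does not depend on location, the answer follows from known results. The uniformly optimal plan of [8] is then best, and with a nonincreasing rate of effort its detection probability is concave in time. An aging lifetime is smaller than the exponential one in the convex order [2], so the exponential calculation is conservative. This argument breaks down when the lifetime depends on location. An optimal plan may postpone a region until after its mean lifetime, when an aging target there may be certain to have died.

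We show that the exponential calculation remains conservative if the aging lifetimes have a common shape. If the shapes differ it can be optimistic. For exponential and similar detection functions, the largest possible overestimate is exactly $1/(2e)$, or about 18.4 percent.

Discenza and Stone [5] extended the optimality conditions and algorithms to moving targets with several states, and Nakai [7] also treated search for an object with a random lifetime. To our knowledge, earlier work takes the lifetime function as given and does not make this comparison. The classical pointwise bounds for aging distributions [2] do not give our lower bounds, because they allow the survival probability to vanish after the mean. Two limiting cases of our common-shape theorem have precedents, which are noted in Section 4.

Section 2 states the problem, Section 3 proves the comparisons, and Section 4 shows that the constants are sharp. For concave detection functions whose derivative is not log-convex, and lifetimes of varying shape, we obtain only the lower constant $1-1/e$ and do not determine the best one.

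## 2. Statement of problem

Let $X$ be a Borel subset of Euclidean space. The data are the following Borel functions.

(i) $p$ is the probability density of the target's location.

(ii) $S(x,t)$ is the probability that a target at $x$ lives beyond time $t$; in [9] this is $1-\alpha(x,t)$. The function $S(x,\cdot)$ is right-continuous and decreases to zero.

(iii) $b(x,z)\in[0,1]$ is the probability of detection with effort density $z$ at $x$. We assume that $b(x,\cdot)$ is continuous, concave and nondecreasing, that $b(x,0)=0$, and that its right derivative $b'(x,\cdot)$ is finite.

(iv) $m:[0,\infty)\to[0,\infty)$ is the available rate of effort. We assume that $m$ is nonincreasing. This includes a constant rate, with or without a time limit.

A plan is a Borel function $\psi\ge0$ with $\int_X\psi(x,t)\,dx\le m(t)$ for all $t$. Put $\varphi(x,t)=\int_0^t\psi(x,s)\,ds$ and $v(x,z)=p(x)b'(x,z)$. If $L_x$ denotes the lifetime at $x$, the probability of finding the target alive is

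$$\mathbf P_S[\psi]=\int_X p(x)\,\mathbf E\,b(x,\varphi(x,L_x))\,dx=\int_X\int_0^\infty S(x,t)\,v(x,\varphi(x,t))\,\psi(x,t)\,dt\,dx. \tag{2.1}$$

Let $V(S,m)$ be its supremum over all plans. Concavity of $b$ gives

$$V(S,cm)\le c\,V(S,m)\quad\text{for } c\ge1. \tag{2.2}$$

We call $S$ *aging* if, for every $x$, $S(x,0)=1$ and $\ln S(x,\cdot)$ is concave, the value $-\infty$ being allowed. The mean lifetime $\tau(x)$ is then positive and finite, and we write

$$S_e(x,t)=e^{-t/\tau(x)}.$$

We say that $S$ has a *common shape* if $S(x,t)=\bar F(t/\tau(x))$ for a single function $\bar F$. A *delayed exponential* lifetime function has the form

$$S_\beta(x,t)=\min\{1,\ e^{\beta(x)-1-\beta(x)t/\tau(x)}\},\qquad \beta(x)\ge1. \tag{2.3}$$

Here the target is certain to live for a time $\tau(1-1/\beta)$, and then lives for an exponential time with mean $\tau/\beta$. Thus $S_\beta$ is aging with mean $\tau$.

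The detection function is *exponential* if $b(x,z)=1-e^{-w(x)z}$ with $w(x)>0$. Our main theorem allows any $b$ for which $b'(x,\cdot)$ is positive and log-convex. This class contains the mixtures of exponential detection functions that describe an uncertain sweep width.

Throughout, $l$ is Lebesgue measure, $\xi$ is an exponential random variable with mean 1, and

$$C=1+\frac1{2e}.$$

## 3. Comparison of aging and exponential lifetimes

We compare the two problems through their Lagrange multipliers. A *multiplier* is a nonincreasing right-continuous function $\lambda:[0,\infty)\to[0,\infty)$. It is a *step multiplier* if it takes finitely many values, is positive at 0, and vanishes for large $t$. Define

$$u(x,v)=\sup_{t\ge0}\,[vS(x,t)-\lambda(t)]^+,$$

$$G(\lambda;S,m)=\int_0^\infty m\lambda\,dt+\int_X\int_0^\infty u(x,v(x,z))\,dz\,dx .$$

By right-continuity the supremum may be restricted to rational $t$, so $u$ is Borel.

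**Lemma 3.1.** (a) *$V(S,m)\le G(\lambda;S,m)$ for every multiplier, and $V(S,m)$ is the infimum of $G$ over step multipliers.*

(b) *Let $\lambda,\tilde\lambda$ be multipliers and $c\ge1$. If $\int(\tilde\lambda-\ell)^+dt\le c\int(\lambda-\ell)^+dt$ for all $\ell\ge0$, then $\int m\tilde\lambda\,dt\le c\int m\lambda\,dt$.*

**Proof.** For the inequality in (a), insert $vS\le\lambda+u$ in (2.1) and substitute $z=\varphi(x,t)$.

For the reverse, note that $\iint v\,dz\,dx\le1$. Given $\varepsilon>0$, choose $n>0$ and $H>0$ with

$$\iint(v-n)^+dz\,dx\le\varepsilon,\qquad \int p(x)S(x,H)\,dx\le\varepsilon .$$

Divide $[0,H)$ into periods of equal length $h$, where $nm(0)h\le\varepsilon$. Let $M_k$ be the integral of $m$ over the $k$th period, and retain only the indices with $M_k>0$. For a nonnegative vector $y$, let $W(y)$ be the supremum of

$$\sum_k\iint v(x,z)S(x,kh)\chi_k(x,z)\,dz\,dx \tag{3.1}$$

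over Borel $\chi_k\ge0$ with $\sum_k\chi_k\le1$ and $\iint\chi_k\le y_k$.

If $\chi$ is feasible for $y=M$, use the plan $\psi(x,t)=m(t)M_k^{-1}\int\chi_k(x,z)\,dz$ in period $k$. Since $b'(x,\cdot)$ is nonincreasing,

$$b(x,\varphi(x,kh))\ge\int b'(x,z)\sum_{j\le k}\chi_j(x,z)\,dz .$$

Summation by parts shows that $\mathbf P_S[\psi]$ is at least (3.1). Hence $W(M)\le V(S,m)$.

The function $W$ is finite, concave and nondecreasing, so it has a supergradient $(\lambda_k)\ge0$ at $M$. Put $u_h=\max_k[v(x,z)S(x,kh)-\lambda_k]^+$. Let $\chi$ select a maximizing $k$ where $u_h>0$, on sets of finite measure that increase to $X\times[0,\infty)$. The supergradient inequality gives

$$\sum_k\lambda_kM_k+\iint u_h\,dz\,dx\le W(M).$$

For $t<H$ let $\lambda(t)$ be the least of $n$ and the $\lambda_k$ with $kh\le t$. For $t\ge H$ let $\lambda(t)=0$. Then $u\le u_h+(v-n)^++vS(x,H)$. Since the $M_k$ are nonincreasing, $\int m\lambda\le\varepsilon+\sum\lambda_kM_k$. Thus $G\le V+3\varepsilon$, which proves (a).

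For (b), fix $H$ and take $\ell=\lambda(H)$. Then

$$\int_0^H\tilde\lambda\,dt\le H\ell+c\int_0^H(\lambda-\ell)\,dt\le c\int_0^H\lambda\,dt .$$

The result follows because $m$ is a mixture of indicators of intervals starting at 0. ∎

Next consider one location with an aging survival function $S(t)$ and mean $\tau$. Define $K$ by

$$\tau K(z)=l\{t\ge0:S(t)>e^{-z}\}. \tag{3.2}$$

This function is left-continuous and vanishes for $z\le0$. On $(0,\infty)$ it is concave and nondecreasing, and $\mathbf EK(\xi)=1$. The basic examples are

$$K_\gamma(z)=\frac{\min\{z^+,\gamma\}}{1-e^{-\gamma}}\quad(0<\gamma<\infty),\qquad K_0(z)=1_{\{z>0\}},\qquad K_\infty(z)=z^+ .$$

By a *contraction* we mean a nondecreasing function with Lipschitz constant at most 1.

**Lemma 3.2.** (a) *$K=\int K_\gamma\,\nu(d\gamma)$ for a probability measure $\nu$ on $[0,\infty]$.*

(b) *$S(t)\le e^{1-t/\tau}$ for all $t$, and $S(t)\ge e^{-t/\tau}$ for $t<\tau$.*

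(c) *If $Z\ge0$ is a contraction of $\xi$, then $\mathbf EK(Z)\ge\min\{1,\mathbf EZ\}$.*

**Proof.** Part (a) is the usual integral representation of a concave function. The measure has mass 1 because $\mathbf EK_\gamma(\xi)=1$ for every $\gamma$. Part (b), which is classical, follows from (a) and the bounds $\min\{z,1\}\le K_\gamma(z)\le z+1$ for $z>0$.

In (c) we may assume $\mathbf EZ\le1$, since otherwise we can divide $Z$ by its mean. Put $\rho(\gamma)=\mathbf E(Z-\gamma)^+$. We claim that $\rho(\gamma)\le\Pr(Z>\gamma)$ for $\gamma\ge0$. This is clear if the probability is 0 or 1. Otherwise $\{Z>\gamma\}=\{\xi>z_0\}$ for some $z_0>0$, and $(Z-\gamma)^+\le(\xi-z_0)^+$, which has mean $e^{-z_0}$.

Hence $\rho'\le-\rho$ almost everywhere, and $\rho(\gamma)\le e^{-\gamma}\mathbf EZ$. This gives $\mathbf EK_\gamma(Z)\ge\mathbf EZ$ for $0<\gamma\le\infty$. The claim at $\gamma=0$ gives the same for $K_0$. Now apply (a). ∎

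**Theorem 3.3.** *Assume* (i)–(iv). *If $S$ is aging and has a common shape, then $V(S,m)\ge V(S_e,m)$.*

**Proof.** Let $\lambda$ be a step multiplier, let $u$ be defined from $\lambda$ and $S$, and put

$$\tilde\lambda(t)=\sup_{x\in X,\ v>0}\,[ve^{-t/\tau(x)}-u(x,v)]^+ .$$

This function is nonincreasing, lower semicontinuous and at most $\lambda(0)$, so it is a multiplier. By construction, the second term of $G(\tilde\lambda;S_e,m)$ is at most that of $G(\lambda;S,m)$. By Lemma 3.1 it suffices to show that

$$\int(\tilde\lambda-\ell_0)^+dt\le\int(\lambda-\ell_0)^+dt\quad\text{for }\ell_0\ge0. \tag{3.3}$$

A supremum of continuous functions on $[0,\infty)$ equals the supremum of a countable subfamily. By monotone convergence we may therefore suppose that $\tilde\lambda$ is formed from finitely many triples $(v_i,\tau_i,u_i)$. For $\ell>0$ let

$$z_i(\ell)=\ln\frac{v_i}{\ell+\ell_0+u_i},\qquad D(\ell)=\max_i\tau_iz_i(\ell)^+=l\{\tilde\lambda>\ell+\ell_0\}.$$

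The left side of (3.3) is $I=\int_0^\infty D\,d\ell<\infty$.

Let $i=i(\ell)$ be the first maximizing index. Since $\ell_0+u_i\ge0$, we have $z_i(e^\gamma\ell)\ge z_i(\ell)-\gamma$. Therefore

$$\tau_i\min\{z_i(\ell)^+,\gamma\}=D(\ell)-\tau_i(z_i(\ell)-\gamma)^+\ge D(\ell)-D(e^\gamma\ell).$$

The right side has integral $(1-e^{-\gamma})I$. Thus

$$\int_0^\infty\tau_{i(\ell)}K_\gamma(z_{i(\ell)}(\ell))\,d\ell\ge I$$

for $0<\gamma<\infty$, and by dominated convergence for $\gamma=0,\infty$. All locations have the same $K$, so Lemma 3.2(a) lets us replace $K_\gamma$ by $K$.

Finally, $\lambda(t)\ge v_i\bar F(t/\tau_i)-u_i$ implies $l\{\lambda>\ell+\ell_0\}\ge\tau_iK(z_i(\ell))$ for every $i$. Integration in $\ell$ gives (3.3). ∎

We come to the main result, in which the shape may vary arbitrarily with location.

**Theorem 3.4.** *Assume* (i)–(iv), *and let $b'(x,\cdot)$ be positive and log-convex for every $x$.*

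(a) *For every aging $S$,*

$$V(S,Cm)\ge V(S_e,m)\qquad\text{and}\qquad C^{-1}V(S_e,m)\le V(S,m)\le e\,V(S_e,m).$$

(b) *If $b$ is exponential, the infimum of $V(S,m)$ over aging $S$ with a given mean function $\tau$ equals its infimum over the delayed exponential functions* (2.3).

**Proof.** The upper bound in (a) follows from Lemma 3.2(b) and (2.1). By (2.2), the lower bound follows from $V(S,Cm)\ge V(S_e,m)$.

To prove that inequality, fix a step multiplier $\lambda$. We first replace it by a log-convex multiplier $\bar\lambda$ that costs no more. We then enlarge $\bar\lambda$ to a multiplier $\hat\lambda$ for the exponential problem.

Let $T(y)=l\{\lambda>e^{-y}\}$. The measure $dT$ is the image of Lebesgue measure on $\{\lambda>0\}$ under $-\ln\lambda$. Put

$$A(\ell)=\int_{\{\lambda\le\ell\}}\lambda\,dt,\qquad\text{so that}\qquad A(e^{-y})=\int_{[y,\infty)}e^{-y'}dT(y').$$

The least concave majorant of $A$ on $[0,\lambda(0)]$ is a polygon that agrees with $A$ at its vertices. Write these as $\lambda(0)=e^{-y_1}>\dots>e^{-y_J}>e^{-y_{J+1}}=0$, with slopes $0<s_1<\dots<s_J$ between them. Call $[y_j,y_{j+1})$ the $j$th *block*.

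Let $s(y)=s_j$ on that block and $s(y)=0$ for $y<y_1$. Define $\bar T$ and $\bar\lambda$ by

$$\bar T(y)=\int_{-\infty}^y s(y')\,dy',\qquad\bar\lambda(\bar T(y))=e^{-y}\quad\text{for }y\ge y_1 .$$

The measures $e^{-y}dT$ and $e^{-y}d\bar T$ vanish below $y_1$ and have equal mass on each block. On every final segment of a block, the first has no more mass than the second. Consequently

$$\int\theta e^{-y}dT\le\int\theta e^{-y}d\bar T \tag{3.4}$$

for bounded $\theta$ that is nondecreasing on each block. The inequality is reversed if $\theta$ is nonincreasing on each block. Taking $\theta=(1-\ell e^y)^+$, we obtain

$$\int(\bar\lambda-\ell)^+dt\le\int(\lambda-\ell)^+dt\quad\text{for }\ell\ge0. \tag{3.5}$$

Now fix a location and suppress $x$. For $a>0$ and $\beta>0$ put

$$u_\beta(v)=\sup_{t\ge0}\,[ve^{\beta-1-\beta t/\tau}-\bar\lambda(t)]^+,\qquad f(\beta)=\int_0^au_\beta(v)\,\frac{dv}v .$$

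The function $f$ is finite and convex. It tends to infinity with $\beta$, as one sees by taking $t=0$. Let $\beta^*$ be its largest minimizer on $[1,\infty)$.

**Claim.** $\displaystyle\int_0^a u(v)\,\frac{dv}v\ge f(\beta^*)$.

*Proof.* Fix $\beta$, and write $q(y)=e^{\beta-1-\beta\bar T(y)/\tau}$ and $\sigma(y)=\beta s(y)/\tau$. Then $u_\beta(v)$ is the maximum on $[y_1,\infty]$ of

$$g(y)=vq(y)-e^{-y},\qquad g(\infty)=0.$$

The right derivative of $g$ is $\sigma q\,(r-v)$, where $r(y)=e^{-y}/(\sigma(y)q(y))$.

Let $y^*$ be the first $y_j$ with $\sigma(y_j)\ge1$, or $\infty$ if there is none. On $[y_1,y^*)$ the function $r$ is right-continuous and strictly decreasing, and it tends to zero if $y^*=\infty$. Beyond $y^*$ the function $e^yq$ is nonincreasing, so there $g^+$ is nonincreasing, and strictly decreasing while positive.

It follows that, when $u_\beta(v)>0$, there is a unique maximizer $y(v)\le y^*$, and it is finite. For $y_1\le y<y^*$,

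$$y(v)>y\iff v<r(y),\qquad\text{and}\qquad u_\beta(r(y))=e^{-y}\Bigl(\frac1{\sigma(y)}-1\Bigr). \tag{3.6}$$

When $u_\beta(v)=0$ the unique maximizer is $\infty$, except for at most one value of $v$.

The function $g$ and its derivatives in $v$ and $\beta$ are jointly continuous, with $y$ in the compact interval $[y_1,\infty]$. We may therefore differentiate the maximum by holding a unique maximizer fixed (Danskin's theorem [3]). In particular, $u_\beta'(v)=q(y(v))$ where $u_\beta(v)>0$.

Let $\omega$ be the image under $y(\cdot)$ of the measure $u_\beta'(v)\,dv$ on $(0,a]$. Its mass is $u_\beta(a)$. Dominated convergence shows that $f$ is differentiable, with

$$f'(\beta)=\int\bigl(1-\bar T/\tau\bigr)\,d\omega . \tag{3.7}$$

By (3.6),

$$\omega(y,\infty)=\min\Bigl\{u_\beta(a),\ e^{-y}\Bigl(\frac1{\sigma(y)}-1\Bigr)^+\Bigr\}\quad\text{for }y\ge y_1. \tag{3.8}$$

Now take $\beta>\beta^*$, so that $f'(\beta)>0$ and $\omega\ne0$. Let $Y$ have distribution $\omega/u_\beta(a)$. Equation (3.8) has two consequences.

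First, $e^y\Pr(Y>y)$ is bounded and nondecreasing on each block. Since $\mathbf ET(Y)=\int\Pr(Y>y)\,dT(y)$, and likewise for $\bar T$, (3.4) and (3.7) give

$$\mathbf ET(Y)\le\mathbf E\bar T(Y)<\tau. \tag{3.9}$$

Second, $\Pr(Y>y)=\min\{1,e^{-\Lambda(y)}\}$, where $\Lambda$ takes values in $[-\infty,\infty]$ and $\Lambda(y)-y$ is nondecreasing. Hence $Y$ is distributed as $\inf\{y:\Lambda(y)\ge\xi\}$, which is a contraction of $\xi$.

Define

$$\zeta(y)=\sup_{0<v\le a}\ \ln^+\frac{v}{e^{-y}+u(v)} .$$

This too is a contraction. From $\lambda\ge vS-u(v)$, (3.2) and the left-continuity of $K$, we get $T(y)\ge\tau K(\zeta(y))$. Lemma 3.2(c) and (3.9) now yield

$$\min\{1,\mathbf E\zeta(Y)\}\le\mathbf E\bar T(Y)/\tau<1,\qquad\text{so that}\qquad\int\zeta\,d\omega\le\int(\bar T/\tau)\,d\omega. \tag{3.10}$$

Suppose that $v\le a$ and $u_\beta(v)>0$, and put $y=y(v)$. The definition of $\zeta$ and the convexity of the exponential give

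$$u(v)\ge ve^{-\zeta(y)}-e^{-y}\ge u_\beta(v)+vq(y)\bigl[1-\beta+\beta\bar T(y)/\tau-\zeta(y)\bigr].$$

For the other $v\le a$ we have $u(v)\ge0=u_\beta(v)$. Integrating against $dv/v$ and using (3.10) and (3.7), we find

$$\int_0^au(v)\,\frac{dv}v\ge f(\beta)-(\beta-1)f'(\beta).$$

Let $\beta$ decrease to $\beta^*$. A differentiable convex function has a continuous derivative, and $(\beta^*-1)f'(\beta^*)=0$. This proves the claim.

Next define the multiplier

$$\hat\lambda(t)=\sup_{z\ge1}\,e^{1-z}\,\bar\lambda(t/z),$$

and let $\hat u(v)=\sup_t[ve^{-t/\tau}-\hat\lambda(t)]^+$. We show that $\hat u\le u_\beta$ for every $\beta\ge1$. For $t\le\tau$, use $\hat\lambda\ge\bar\lambda$ and $e^{-t/\tau}\le e^{\beta-1-\beta t/\tau}$. For $t>\tau$, take $z=t/\tau$ to get

$$ve^{-t/\tau}-\hat\lambda(t)\le e^{1-t/\tau}\bigl[v/e-\bar\lambda(\tau)\bigr]\le u_\beta(v).$$

The claim therefore gives

$$\int_0^a\hat u(v)\,\frac{dv}v\le\int_0^au(v)\,\frac{dv}v\quad\text{for every }a>0. \tag{3.11}$$

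We now use the hypothesis on $b$. Suppose $p(x)>0$. Since $b'(x,\cdot)$ is log-convex and decreases to zero, $l\{z:v(x,z)>v\}$ is a convex nonincreasing function of $\ln v$ that vanishes for large $v$. It thus equals $\int\ln^+(a/v)\,\pi_x(da)$ for some measure $\pi_x\ge0$. Hence

$$\int_0^\infty u(x,v(x,z))\,dz=\int\Bigl(\int_0^au(x,v)\,\frac{dv}v\Bigr)\pi_x(da), \tag{3.12}$$

and the same holds for $\hat u$. By (3.11), the second term of $G(\hat\lambda;S_e,m)$ is at most that of $G(\lambda;S,Cm)$.

It remains to compare the first terms. We have

$$\hat T(y):=l\{\hat\lambda>e^{-y}\}=\sup_{z\ge1}\,z\,\bar T(y+1-z).$$

The function $\bar T$ is a positive combination of the functions $(y-y_j)^+$. An elementary maximization gives

$$\sup_{z\ge1}z\,(y+1-z)^+=y^++\tfrac14\bigl((y-1)^+\bigr)^2=y^++\tfrac12\int_1^\infty(y-c)^+dc .$$

Therefore

$$\hat T(y)\le\bar T(y)+\tfrac12\int_1^\infty\bar T(y-c)\,dc .$$

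Multiply by $e^{-y}$ and integrate over $y<-\ln\ell$. Together with (3.5), this yields

$$\int(\hat\lambda-\ell)^+dt\le\Bigl(1+\tfrac12\int_1^\infty e^{-c}dc\Bigr)\int(\bar\lambda-\ell)^+dt\le C\int(\lambda-\ell)^+dt .$$

By Lemma 3.1,

$$V(S_e,m)\le G(\hat\lambda;S_e,m)\le G(\lambda;S,Cm).$$

Taking the infimum over $\lambda$ proves (a).

For (b), the measure $\pi_x$ is concentrated at $a=w(x)p(x)$. Let $\beta(x)$ be the corresponding $\beta^*$, and let $\beta(x)=1$ if $p(x)=0$. This function is Borel, since for $c>1$ the condition $\beta^*<c$ is equivalent to $f'(c)>0$. We have $S_\beta\le e^{\beta-1-\beta t/\tau}$. The claim, (3.12), (3.5) and Lemma 3.1 then give

$$V(S_\beta,m)\le G(\bar\lambda;S_\beta,m)\le G(\lambda;S,m).$$

The right side can be made arbitrarily close to $V(S,m)$, which proves (b). ∎

**Remark 3.5.** The plans that achieve these bounds depend on $S$. With a smaller constant, one plan serves for all aging lifetime functions with mean $\tau$, and log-convexity of $b'$ is not needed.

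Let $S_0(x,t)=e^{-t/\tau(x)}$ for $t<\tau(x)$, and $S_0(x,t)=0$ otherwise. This function is aging, has a common shape, and has mean $\kappa\tau$, where $\kappa=1-1/e$. By Theorem 3.3, $V(S_0,m)$ is at least the value for exponential lifetimes with mean $\kappa\tau$. That value is at least $\kappa V(S_e,m)$: replace any plan $\psi(x,t)$ by $\psi(x,t/\kappa)$, and use the monotonicity of $m$ and the concavity of $b$.

By Lemma 3.2(b), every aging $S$ with mean $\tau$ satisfies $S\ge S_0$. Thus a plan $\psi$ that is within $\varepsilon$ of optimal for $S_0$ has

$$\mathbf P_S[\psi]\ge(1-1/e)\,V(S_e,m)-\varepsilon$$

for all such $S$ simultaneously.

## 4. Examples

Let $X$ consist of finitely many cells of unit area, with prior probabilities $p_j$ and survival functions $S_j$ of finite mean. Take $b(x,z)=1-e^{-wz}$ and a constant rate $m$. Then

$$\lim_{w\to0}\frac{V(S,m)}w=m\int_0^\infty\max_jp_jS_j(t)\,dt. \tag{4.1}$$

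The upper bound follows from $b'\le w$. For the lower bound, search a maximizing cell at each time, and use $b'\ge we^{-wmt}$ and dominated convergence.

After normalization, the right side of (4.1) is proportional to the probability of correct classification in a statistical experiment. In this limit Theorem 3.3 is a comparison of experiments of the kind studied by Lehmann [6].

**Example 4.1.** *The constant $C$ is best possible.* Choose delays $0=d_1<\dots<d_J$. Let $p_j=c\,e^{-d_j}$, and let the lifetime in cell $j$ be $d_j+\xi$. Then $\max_jp_jS_j(t)=c\,e^{-t}$, which has integral $c$.

The exponential lifetimes with the same means give $c\max_j\exp(-d_j-t/(1+d_j))$. As the delays become dense in $[0,\infty)$, this increases to $c\,e^{-t}$ for $t\le1$ and to $c\,e^{1-2\sqrt t}$ for $t\ge1$. The integral of the limit is

$$c\Bigl(1-\frac1e+\frac3{2e}\Bigr)=c\,C .$$

The limit (4.1) is linear in $m$. Hence $C$ cannot be reduced in Theorem 3.4, either as a factor of probability or as a factor of effort. In particular, Theorem 3.3 fails without a common shape.

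**Example 4.2.** *The constant $e$ is best possible, and aging matters in Theorem 3.3.* Let $S_j(t)=\bar F(t/\tau_j)$, where $\bar F$ has mean 1 and an exponentially bounded tail. Let $p_j$ be proportional to $1/\tau_j$, and let the $\tau_j$, starting with $\tau_1=1$, become dense in $[1,N]$. Apart from the normalizing constant, the integral in (4.1) tends to

$$\int_0^\infty\frac1t\ \sup_{t/N\le z\le t}z\bar F(z)\,dt=M\ln N+O(1)\quad\text{as }N\to\infty,\qquad M=\sup_zz\bar F(z).$$

To see this, bound the integrand below by fixing $z$, and above by splitting the range at $t=1$ and $t=N$.

For exponential lifetimes $M=1/e$, and for deterministic ones $M=1$. Thus the upper constant $e$ is sharp. In this limit Theorem 3.3 reduces to the inequality $M\ge1/e$ for aging distributions, which is known in auction theory (see [4]).

Now let $\bar F$ be the survival function of $\max\{\xi,1/e\}/\mu$, where $\mu=e^{-1}+e^{-1/e}>1.06$. It has mean 1, and $-t^{-1}\ln\bar F(t)$ is nondecreasing, so it has increasing failure rate on average. That weaker property suffices for the location-independent comparison in Section 1. Here, however, $M=1/(e\mu)<1/e$, so it does not suffice in Theorem 3.3.

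**Example 4.3.** *The exponential value is safe under a common shape, but the exponential plan need not be.* In the two-cell example of [9], take $m=1$, $p_1=3/4$, $p_2=1/4$, $\tau_1=1$ and $\tau_2=2$. For small $w$, the optimal plan given there searches cell 1 until a time that tends to $2\ln3>2$, and then moves to cell 2. By (4.1), $V(S_e,1)/w\to5/6$.

If the lifetimes are in fact deterministic, this plan reaches cell 2 too late. Its probability of success, divided by $w$, tends to $3/4$. The optimal value for the deterministic lifetimes, divided by $w$, tends to 1. Thus the gain asserted by Theorem 3.3 may require a different plan.

## Acknowledgment

The model and its multiplier come from [9], where the formulation is credited to H. R. Richardson. Lemma 3.1(a) is a form of the Lagrangian duality that is standard in search theory [8]. The passage from $\lambda$ to $\bar\lambda$ adapts the concave majorant and total time on test constructions of order-restricted inference [1].

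## References

[1] R.E. Barlow, D.J. Bartholomew, J.M. Bremner and H.D. Brunk, *Statistical inference under order restrictions* (Wiley, New York, 1972).

[2] R.E. Barlow and F. Proschan, *Statistical theory of reliability and life testing* (Holt, Rinehart and Winston, New York, 1975).

[3] J.M. Danskin, *The theory of max-min* (Springer, Berlin, 1967).

[4] P. Dhangwatnotai, T. Roughgarden and Q. Yan, "Revenue maximization with a single sample", *Games and Economic Behavior* 91 (2015), 318–333.

[5] J.H. Discenza and L.D. Stone, "Optimal survivor search with multiple states", *Operations Research* 29 (1981), 309–323.

[6] E.L. Lehmann, "Comparing location experiments", *Annals of Statistics* 16 (1988), 521–533.

[7] T. Nakai, *Contributions to the theory of optimal search*, Dissertation (Osaka University, 1982), Section 1.3.

[8] L.D. Stone, *Theory of optimal search* (Academic Press, New York, 1975).

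[9] L.D. Stone, "Necessary and sufficient conditions for optimal solutions to a survivor search problem", *Mathematical Programming Study* 6 (1976), 227–245.
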